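# Multi-Agent Off-Policy Evaluation: Optimal Communication Complexity with Horizon Exponent 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent off-policy evaluation, every agent sees the states, but the importance sampling ratio is a product of private factors that must be synchronized. The decentralized TDC algorithms of Chen, Zhou and Chen (2021) synchronize it for every sample. This work determines how much communication is necessary. Consider $S$ states, $d$ features that represent the value function, horizon $H=(1-\gamma)^{-1}$, and behavior transition probabilities at most $\kappa$ times the target ones. For a fixed number of agents and a fixed bound on the ratios, the optimal number of bits for mean square error $\epsilon$ at every state is

$$\Theta\Big(\frac{H^2}{\epsilon}\min\big\{\kappa S^2,\ S\sqrt{\kappa H},\ dH\big\}\Big)$$

for all $\epsilon\le H^2/\mathrm{polylog}(SH)$. In particular, tabular evaluation with constant $\kappa$ and $S\ge\sqrt H$ takes $\Theta(SH^{5/2}/\epsilon)$ bits, although it takes order $SH^3/\epsilon$ samples. The lower bound holds for all interactive protocols with unlimited samples. The upper bound selects transitions by their effective resistance in the unknown target chain.

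## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents share a state and take private actions. To evaluate target policies from data collected under behavior policies, they weight each sample by the product of their local importance sampling ratios. No agent can compute this product alone.

Chen, Zhou and Chen (2021) developed two decentralized algorithms for this problem, based on TD learning with gradient correction (TDC). They reach mean square error $\epsilon$ with $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ samples and $\mathcal O(\ln\epsilon^{-1})$ rounds of parameter exchange. Mini-batches reduce the number of rounds, but the agents still exchange a ratio for every sample in a mini-batch. The volume of communication therefore remains tied to the sample complexity. For $S$ states and horizon $H$, that complexity is of order $SH^3/\epsilon$ even with a generative model (Azar et al., 2013; Pananjady and Wainwright, 2021). This raises a first question.

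- *Q1: Must the agents communicate as many bits as they need samples?*

Because the states are public, the agents can inspect a transition before paying for its ratio. Two difficulties arise. First, the importance of a transition depends on the target chain, which is unknown and need not be reversible. Second, a general protocol can scan unlimited data and use private actions to decide what to report, so sample lower bounds do not constrain it. This leads to a second question.

- *Q2: What is the optimal number of bits over all protocols, as a function of the horizon, the number of states and the number of features?*

We answer Q1 negatively and resolve Q2 for features that represent the value function.

### 1.1 Our Contributions

Let $P_b$ and $P_\pi$ be the behavior and target state transition matrices, and suppose that $P_b\le\kappa P_\pi$ entrywise. Define

$$\Lambda_0:=\min\{\kappa S^2,\ S\sqrt{\kappa H}\},\qquad \Lambda:=\min\{\Lambda_0,\ dH\}.$$

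- **Lower bound.** Every protocol needs $\Omega(\Lambda H^2/\epsilon)$ bits. This holds with two off-policy agents and binary actions, even if the policies, the rewards and $P_b$ are known.
- **Matching upper bound.** Algorithm 1 synchronizes $\mathcal O(\Lambda_0H^2/\epsilon)$ samples when the ratios are bounded and $\epsilon\le H^2/\mathrm{polylog}(SH)$. For small $\epsilon$, it also uses a near-optimal number of samples per state. Algorithm 2, a simple rollout method, attains the remaining term $dH^3/\epsilon$. Neither communication bound depends on the mixing time or the stationary distribution.
- **Role of overlap.** For their inexact algorithm, Chen et al. assume that the ratios exceed some $\rho_{\min}>0$, which gives $\kappa\le1/\rho_{\min}$. Such a condition changes the optimal rate. For $S\ge\sqrt H$, the tabular horizon exponent is $5/2$ when $\kappa$ is constant and $3$ when $\kappa\ge H$.

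### 1.2 Related Works

**Decentralized policy evaluation.** Liu and Olshevsky (2021) showed that one final averaging step can suffice when agents have independent trajectories. Communication lower bounds are known for distributed offline evaluation (Ziomek et al., 2022), federated Q-learning (Salgia and Chi, 2024) and distributed dynamic programming (Shihab, 2026). There, each machine holds complete transitions, whereas here each sample is split among the agents. Xiong and Singh (2026) study communication rounds for cooperative policy learning. To our knowledge, the optimal joint dependence on $S$, $d$ and $H$ was not known in the model of Chen et al.

**Estimation from split samples.** The closest lower bounds concern a single correlation parameter. Hadar et al. (2019) proved that estimating it takes $\Theta(1/\epsilon)$ bits with unlimited samples, and Liu (2021) treated sparse Bernoulli pairs. We need a bound for many parameters and for pairs that rarely equal $(1,1)$ although their marginals are constant. Our proof uses the conditioning and cut-and-paste arguments of Bar-Yossef et al. (2004), and the forward and backward conditioning of Barak et al. (2010).

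**Graph sparsification.** Sampling by effective resistance is due to Spielman and Srivastava (2011). Rescaling a directed chain by its occupation measure and then symmetrizing follows Cohen et al. (2016). Learning scalings or sampling probabilities along a sequence of easier problems appears in that work, in Kapralov et al. (2014) and in Łącki et al. (2020). Directed sparsifiers maintain the degree balance exactly (Cohen et al., 2017; Jambulapati et al., 2024). That requires knowing the graph, so we analyze independent sampling without rebalancing. The horizon-free factor $S^2$ is in the spirit of the entrywise perturbation bounds of O'Cinneide (1993).

## 2 Policy Evaluation in Multi-Agent RL

We use the model of Chen et al. (2021). There are $M\ge2$ agents on a connected network, $S\ge2$ states and finite action spaces. At time $t$, agent $m$ draws $a_t^{(m)}\sim\pi_b^{(m)}(\cdot|s_t)$ independently of the others. The state moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$, and agent $m$ receives $R_t^{(m)}=R^{(m)}(s_t,a_t,s_{t+1})$. Each agent knows the states and its own actions, rewards and policies.

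For target policies $\pi=\{\pi^{(m)}\}$ and $\gamma\in[1/2,1)$, the value function and the global ratio are

$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,\overline R_t\,\Big|\,s_0=s\Big],\qquad \rho_t=\prod_{m=1}^M\rho_t^{(m)}.$$

Here $\overline R_t=\frac1M\sum_mR_t^{(m)}$ and $\rho_t^{(m)}=\pi^{(m)}(a_t^{(m)}|s_t)/\pi_b^{(m)}(a_t^{(m)}|s_t)$.

**Protocols.** The agents share random coins. The states observed so far, the shared coins and the earlier bits determine who sends the next bit, when it is sent, and when the protocol halts. The value of a bit may depend on everything its sender knows. A protocol must halt almost surely, but its samples, rounds and memory are unrestricted.

The *cost* of a protocol is its expected number of bits. In the lower bound, every bit is heard by all agents and counted once. In the upper bounds, every transmission over a link is counted. A protocol is *$\epsilon$-accurate* if the output $\widehat V$ of every agent satisfies

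$$\max_s\ \mathbb E\big[(\widehat V(s)-V^\pi(s))^2\big]\le\epsilon .$$

Throughout, $\epsilon\le H^2$ and

$$N:=\frac{H^2}{\epsilon},\quad \eta_*:=\frac{1-\gamma}{\gamma},\quad k_*:=\sqrt{H/\kappa},\quad \ell:=1+\ln S,\quad \iota:=\ln(SHN).$$

## 3 Selective Synchronization for Off-Policy Evaluation

### 3.1 Synchronizing a Mini-batch

To *synchronize* sample $t$, the agents generate two public bits that are independent given the sample. The first *accepts* the sample with probability $\rho_t/\rho_{\max}$, where $\rho_{\max}$ bounds the global ratio. The second is a *reward bit* with mean $\overline R_t$. This costs $\mathcal O(M\ln(M\rho_{\max}))$ expected bits (Lemma F.1).

An *edge* is an ordered pair $e=(z,z')$ of distinct states. Given intensities $n_e>0$, the procedure $\mathrm{Batch}(n)$ does the following for every state $z$, with $n(z):=\max_{z'}n_{(z,z')}$.

1. Take the next $\mathrm{Poisson}(\rho_{\max}n(z))$ visits to $z$.
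2. If a visit moves along the edge $e$, synchronize it with probability $n_e/n(z)$.
3. Return $\widehat W_e:=(\text{number of accepted samples on }e)/n_e$.

By the strong Markov property and Poisson thinning, conditionally on the past,

$$n_e\widehat W_e\sim\mathrm{Poisson}(n_eP_\pi(e))\ \text{ independently},\qquad \mathbb E[\#\text{synchronizations}]=\rho_{\max}\sum_en_eP_b(e).\tag{1}$$

### 3.2 Two Decentralized Algorithms

**Selection by effective resistance.** For $e=(z,z')$, let $\nabla_e:=\mathbf 1_z-\mathbf 1_{z'}$ and write $\nabla_ef=f(z)-f(z')$. In expressions involving an edge $e$, the letter $z$ denotes its starting state. For edge weights $W\ge0$ and a rate $\eta>0$, define

$$(Lf)(z):=\eta f(z)+\sum_{e\text{ from }z}W_e\nabla_ef,\qquad G:=L^{-1},\qquad g:=G^\top\mathbf 1,$$

$$U:=I+\sum_eg(z)W_e\nabla_e\nabla_e^\top,\qquad q_e:=g(z)\,\nabla_e^\top U^{-1}\nabla_e.$$

We write $G(W,\eta)$ and $q(W,\eta)$ when the arguments matter. The *score* $q_e$ is an effective resistance multiplied by the occupation $g(z)$.

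If $W_e=P_\pi(e)$ and $r(s):=\mathbb E_\pi[\overline R_0|s_0=s]$, the Bellman equation reads $V^\pi=H\eta_*G(W,\eta_*)r$. The scores at $\eta_*$ are unknown, but at $\eta=S$ they are all of order $1/S$. Algorithm 1 lowers $\eta$ gradually and uses each mini-batch to compute scores for the next one.

> **Algorithm 1. Mini-batch evaluation with selective synchronization.**
>
> **Input:** Accuracy $\epsilon$, overlap $\kappa\le H$, constants $C_0,C_1$.
>
> **Initialize:** $\tilde q_e=1/S$, $\tilde T_z=1$, $J=\lceil\ell\ln(S/\eta_*)\rceil$.
>
> **For** $j=0,\dots,J$, with $\eta_j=\max\{\eta_*,S\exp(-j/\ell)\}$:
>
> 1. Set $w_e=S\tilde q_e$ if $S\le k_*$, and $w_e=k_*\tilde q_e+H\tilde T_z/k_*$ otherwise.
> 2. Set $n_e=C_0\iota^2w_e$. If $j=J$, add $C_1N\min\{w_e,H\ln H\}$ to $n_e$.
> 3. Compute $\widehat W=\mathrm{Batch}(n)$.
> 4. Set $\tilde q=q(\widehat W,\eta_j)$ and $\tilde T_z=1+\sum_{e\text{ from }z}\widehat W_e\tilde q_e$.
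>
> Synchronize $\lceil8\rho_{\max}N\rceil$ new visits to each state $z$. Let $\hat r(z)$ be the mean reward bit of the accepted ones, or $0$ if there are none.
>
> **Output:** $\widehat V=H\eta_*G(\widehat W,\eta_*)\hat r$.

**Selection by rollouts.** Suppose the features $\phi(s)$ span $\mathbb R^d$. By Kiefer and Wolfowitz (1960), there is a distribution $\xi$ on states such that $\Sigma:=\mathbb E_\xi[\phi\phi^\top]$ is invertible and $\phi(s)^\top\Sigma^{-1}\phi(s)\le d$ for all $s$. Algorithm 2 combines this design with per-state rejection sampling (Mandel et al., 2016).

> **Algorithm 2. Evaluation with synchronized rollouts.**
>
> **For** $i=1,\dots,n$, where $n=\lceil dN\rceil$:
>
> 1. Draw $x_i\sim\xi$ and set $z=x_i$.
> 2. Synchronize new visits to $z$ until one is accepted.
> 3. With probability $1-\gamma$, let $Y_i$ be its reward bit and end the rollout. Otherwise set $z$ to its next state and return to step 2.
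>
> **Output:** $\widehat V(s)=\phi(s)^\top\hat\theta$, where $\hat\theta=\frac Hn\Sigma^{-1}\sum_i\phi(x_i)Y_i$.

## 4 Finite-Time Analysis and Lower Bound

We use the following assumptions. The parameters $\rho_{\max},\kappa$ and the features are known to all agents.

**Assumption 1.** The behavior chain $P_b$ is irreducible.

**Assumption 2.** Rewards lie in $[0,1]$, and $\pi(a|s)\le\rho_{\max}\pi_b(a|s)$ for all states and joint actions.

**Assumption 3.** $P_b(s,s')\le\kappa P_\pi(s,s')$ for all $s,s'$.

**Assumption 4.** The features span $\mathbb R^d$, and $V^\pi(s)=\phi(s)^\top\theta^*$ for some $\theta^*$.

Assumption 3 is weaker than a lower bound on the ratios and allows deterministic target policies. Assumption 4 is automatic in the tabular case $d=S$. Below, $c$ and $C$ denote positive universal constants.

### 4.1 Finite-Time Analysis of Algorithm 1

**Theorem 1.** *Let Assumptions 1–3 hold with $\kappa\le H$, and let $C_0,C_1$ be sufficiently large universal constants. Then Algorithm 1 is $\epsilon$-accurate, and its expected number of synchronizations is at most*

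$$C\rho_{\max}\Lambda_0\Big(\frac{H^2}{\epsilon}+\iota^4\Big).$$

*It uses $\mathcal O(\ln S\,\ln(SH))$ mini-batches. The expected number of visits it takes from each state is at most $C\rho_{\max}(\epsilon^{-1}H^3\ln H+S^2H\iota^4)$.*

The source of the square root is as follows. Along a target trajectory, the squared increments of $V^\pi/H$ have total size $\mathcal O(1)$ over one horizon. Their absolute values therefore have total size $\mathcal O(\sqrt H)$. When transitions are sampled by score, this second quantity controls the variance.

### 4.2 Finite-Time Analysis of Algorithm 2

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Then Algorithm 2 is $\epsilon$-accurate, and its expected number of synchronizations is at most $2\rho_{\max}dH^3/\epsilon$.*

### 4.3 Lower Bound for All Protocols

**Theorem 3.** *Let $\rho_{\max}\ge4$, $\kappa\ge12$, $S\ge5$, $2\le d\le S$ and $\epsilon\le cH^2$. There is a family of instances satisfying Assumptions 1–4, with binary actions and with common policies, rewards, features and $P_b$, that has the following property. Every protocol that is $\epsilon$-accurate on the family has cost at least*

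$$c\,\Lambda H^2/\epsilon$$

*on some member. If $d=S$, this remains true when only the average of the mean square errors over the states is required to be at most $\epsilon$.*

The ratios in this family lie in $[\kappa^{-2},4]$, and its behavior chain is aperiodic. With tabular features, it therefore meets the assumptions that Chen et al. place on the chain, the features and the ratios.

Let $B^*(\epsilon)$ be the optimal worst-case cost of an $\epsilon$-accurate protocol under Assumptions 1–4, for the worst choice of features. The three theorems give the following complexity result.

**Proposition 1.** *Fix $M$ and $\rho_{\max}\ge4$. Under the conditions of Theorem 3, and for $\epsilon\le cH^2/\ln^4(SH)$,*

$$B^*(\epsilon)=\Theta\Big(\frac{H^2}{\epsilon}\min\big\{\kappa S^2,\ S\sqrt{\kappa H},\ dH\big\}\Big).$$

*For tabular features, the optimal cost of achieving $\mathbb E\|\theta^{(m)}-\theta^*\|^2\le\epsilon$ at every agent is $\Theta(S\,B^*(\epsilon))$.*

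The last criterion is the one used by Chen et al. For larger $\epsilon\le cH^2$, the bounds match up to the factor $\ln^4(SH)$.

## 5 Examples

Proposition 1 contains four distinct regimes.

| Features | Overlap | Size | Optimal bits |
|---|---|---|---|
| Tabular | $\kappa$ constant | $S\le\sqrt H$ | $S^2H^2/\epsilon$ |
| Tabular | $\kappa$ constant | $S\ge\sqrt H$ | $SH^{5/2}/\epsilon$ |
| Tabular | $\kappa\ge H$ | any $S$ | $SH^3/\epsilon$ |
| Linear | $\kappa$ constant | $d\le S/\sqrt H$ | $dH^3/\epsilon$ |

In the first row, the cost at a given accuracy for the normalized value $V^\pi/H$ has no polynomial dependence on the horizon. The second and fourth rows show that features reduce worst-case communication only when $d$ falls below $S/\sqrt H$.

Two chains illustrate the gap between samples and bits. On a cycle where each state advances with probability about $1/H$, many samples are needed because moves are rare. Communication is cheap, since self-loops carry no weight in $L$ and can be skipped. On a path made of diffusive segments of length $\sqrt H$, all moves matter about equally and cannot be filtered by the public state. Each of the $S/\sqrt H$ segments then needs order $H^3/\epsilon$ bits, as Appendix D proves.

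## 6 Conclusion

We determined the communication complexity of multi-agent off-policy evaluation jointly in the accuracy, the horizon, the number of states, the feature dimension and the overlap. In the tabular case with constant overlap and $S\ge\sqrt H$, synchronizing every sample loses a factor of $\sqrt H$ in the worst case, and no protocol can save more. We have not optimized the dependence on $M$ and $\rho_{\max}$, and we make no formal privacy claim. The results do not cover the TD fixed point of features that fail to represent $V^\pi$.

# Appendix

## A Notations and Constants

We have $H\ge2$, $\kappa\ge1$ and $1/H\le\eta_*\le\min\{1,2/H\}$. The constants $c,C$ may change from line to line. Entropy, written $\mathrm{Ent}$, and mutual information are measured in nats.

Fix $(W,\eta)$ with scores $q_e$, and let $T_z:=\sum_{e\text{ from }z}W_eq_e$. For intensities $n$, put $\omega_e:=q_e/n_e$. We call $n$ **$\lambda$-fine** if $\omega_e\le\lambda$ for every $e$ and at least one of the following holds:

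$$\text{(i)}\ \ \sum_eW_eq_e\omega_e\le\lambda,\qquad\qquad\text{(ii)}\ \ \sum_{e\text{ from }z}W_e\omega_e^2\le\eta\lambda^2\ \text{ for every }z.$$

Increasing the intensities preserves this property.

## B Proof of Theorem 1

Let $W_e=P_\pi(e)$. Call iteration $j$ *good* if, at its start,

$$q_e/48\le\tilde q_e\le48q_e\quad\text{and}\quad T_z\le30\tilde T_z\qquad\text{for all }e,z,$$

where $q$ and $T$ belong to $(W,\eta_j)$. Iteration $0$ is good by Lemma F.3.

**The intensities are fine.** In a good iteration, $48w/\lambda$ is $\lambda$-fine for every $\lambda>0$. If $S\le k_*$, then $\omega_e\le\lambda/S$, and (i) follows from Lemma F.2(a). Otherwise $\omega_e\le\lambda/k_*\le\lambda$. In that case $w_e^2\ge4H\tilde q_e\tilde T_z$, so

$$\sum_{e\text{ from }z}W_e\omega_e^2\le\frac{\lambda^2T_z}{192H\tilde T_z}\le\frac{\lambda^2}{H}\le\eta_j\lambda^2,$$

which is (ii). In particular, the intensities of a good iteration are $\lambda_0$-fine with $\lambda_0=48/(C_0\iota^2)$.

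**All iterations are good with high probability.** Suppose iteration $j<J$ is good and the conclusion of Lemma F.4 holds for its mini-batch. The updated values then satisfy $q_e/5\le\tilde q_e\le16q_e$ and

$$T_z\le2+2\sum_{e\text{ from }z}\widehat W_eq_e\le10\tilde T_z.$$

Passing to $\eta_{j+1}$ changes each $q_e$ by a factor of at most $3$, by Lemma F.3. Hence iteration $j+1$ is good. Since $\ell\le2\iota$ and $J+1\le C\iota^2$, a large $C_0$ bounds the total failure probability by

$$(J+1)\cdot7S\exp\big(-c_0/(\ell\lambda_0)\big)\le(SHN)^{-3}.\tag{2}$$

**Accuracy.** Let $v=V^\pi/H$ and $\widehat G=G(\widehat W,\eta_*)$ for the last mini-batch. If iteration $J$ is good, apply Lemma F.5 with $n'=C_1Nw$, $\lambda=48/(C_1N)$ and $\bar n=C_1NH\ln H$. All normalized values lie in $[0,1]$. Together with (2), this gives

$$\mathbb E\big[(\eta_*\widehat Gr-v)(x)^2\big]\le\frac{C}{C_1N}+(SHN)^{-3}\le\frac1{4N}$$

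for every state $x$, once $C_1$ is large.

Let $A_z$ be the number of accepted reward samples at $z$. It is binomial with mean at least $8N$. The accepted reward bits are independent with mean $r(z)$, so

$$\mathbb E(\hat r(z)-r(z))^2\le\mathbb E\frac1{A_z+1}\le\frac1{8N}.$$

The rows of $\eta_*\widehat G$ are probability vectors independent of $\hat r$. By Jensen's inequality, $\mathbb E[(\eta_*\widehat G(\hat r-r))(x)^2]\le1/(8N)$. The normalized mean square error is therefore at most $2/(4N)+2/(8N)\le1/N$, which proves $\epsilon$-accuracy.

**Cost.** By Lemma F.2(a), every iteration satisfies $\sum_z\tilde T_z\le2S$. Also $\tilde q_e\le2SH$, because $U\succeq I$ and $\sum_zg(z)=S/\eta$ for all weights. Thus $w_e\le4S^2H$ always.

In a good iteration, Assumption 3 gives

$$\sum_e\tilde q_eP_b(e)\le48\kappa\sum_eW_eq_e\le48\kappa S,$$

and hence $\sum_ew_eP_b(e)\le50\Lambda_0$. By (2), the unconditional expectation of this sum is at most $50\Lambda_0+4S^3H(SHN)^{-3}\le51\Lambda_0$.

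Summing (1) over the iterations gives at most $C\rho_{\max}\Lambda_0(N+\iota^4)$ synchronizations. The reward step adds $\mathcal O(\rho_{\max}SN)$, and $S\le\Lambda_0$. Finally, each iteration takes $\rho_{\max}n(z)$ visits from $z$ in expectation. The bound on visits follows from $w_e\le4S^2H$ and the cap $H\ln H$. ∎

## C Proof of Theorem 2

A visit is accepted with probability $1/\rho_{\max}$. Given acceptance, its action and next state have the target law. Thus $\mathbb E[Y_i|x_i]=V^\pi(x_i)/H$, and a rollout uses $\rho_{\max}H$ synchronizations in expectation. By Assumption 4, $\mathbb E\hat\theta=\theta^*$. Since $Y_i\in\{0,1\}$,

$$\mathrm{Var}(\phi(s)^\top\hat\theta)\le\frac{H^2}{n}\,\mathbb E_{x\sim\xi}\big(\phi(s)^\top\Sigma^{-1}\phi(x)\big)^2=\frac{H^2}{n}\phi(s)^\top\Sigma^{-1}\phi(s)\le\epsilon.$$

The cost bound follows from $n\le2dN$. ∎

## D Proof of Theorem 3

We may assume $\kappa\le6H$. Otherwise, replacing $\kappa$ by $6H\ge12$ shrinks the class of instances and leaves $\Lambda=dH$ unchanged. Set

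$$k=\max\Big\{1,\Big\lfloor\min\Big\{\frac{S-1}4,k_*\Big\}\Big\rfloor\Big\},\qquad K=\min\Big\{d-1,\Big\lfloor\frac{S-1}{4k}\Big\rfloor\Big\}.$$

Then $k\ge\min\{S,k_*\}/10$ and $K\ge\min\{d/2,S/(10k)\}$. Consequently,

$$\kappa k^2\le6H,\qquad K\kappa k^2\ge c\Lambda,\qquad Kk\ge S/10\ \text{ if }d=S.\tag{3}$$

**Step 1: The value functions.** Arrange the states $0,\dots,S-1$ on a path. For $j=1,\dots,K$, *block $j$* consists of the states strictly between $4k(j-1)$ and $4kj$. States in no block are called *slow*.

For $j=0,\dots,K$, let $v_0(4kj)$ equal $1/4$ for even $j$ and $3/4$ for odd $j$. Extend $v_0$ linearly across each block and as a constant beyond $4kK$. Let

$$\psi_j(i)=\cos^2\Big(\frac{\pi\,(i-(4j-2)k)}{2k}\Big)\quad\text{if }|i-(4j-2)k|\le k,$$

and $\psi_j(i)=0$ otherwise. Each $\psi_j$ vanishes at the slow states and their neighbors. For $u\in[-u_0,u_0]^K$ with $u_0=1/1200$, define

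$$v_u=v_0+\sum_ju_j\psi_j.$$

Choose $d$ linearly independent feature functions whose span contains $v_0,\psi_1,\dots,\psi_K$. If $d=S$, choose the tabular features.

Write $\partial f(i)=f(i+1)-f(i-1)$ and $\partial^2f(i)=f(i+1)+f(i-1)-2f(i)$. Inside a block,

$$|\partial v_0|=\frac1{4k},\quad\partial^2v_0=0,\quad|\partial\psi_j|\le\frac4k,\quad|\partial^2\psi_j|\le\frac5{k^2},\quad|\partial v_u|\ge\frac1{8k}.\tag{4}$$

**Step 2: The instances.** Let $\delta=1/(2\kappa)\le1/24$. All behavior policies are uniform on $\{0,1\}$. Under the target policies, agents 1 and 2 each play $1$ with probability $1-\delta$. The other agents are on-policy and do not affect the transitions. The ratios lie in $[\kappa^{-2},4]$.

For $x\in(0,1/16]$, define a law on the actions of agents 1 and 2 by

$$Q_x(1,1)=x,\qquad Q_x(1,0)=Q_x(0,1)=\tfrac14-x,\qquad Q_x(0,0)=\tfrac12+x.\tag{5}$$

A slow state moves to each neighbor with probability $\eta_*k/8\le1/4$, regardless of the actions. A block state $i$ moves according to

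$$P(i\pm1\,|\,i,a)=\tfrac12Q_{\delta(1\pm\beta_i)}\big(a^{(1)},a^{(2)}\big),$$

where $|\beta_i|\le1/2$ is chosen below. The remaining probability is placed on the self-loop. At a block state, direct calculation gives

$$P_b(i,i\pm1)=\tfrac18,\qquad P_\pi(i,i\pm1)=p\pm p'\beta_i,\qquad p'=\tfrac\delta2(1-2\delta)^2,\quad p=p'+\tfrac\delta4.$$

So $P_b$ is irreducible, aperiodic and independent of $\beta$. Assumption 3 holds because $P_\pi(i,i\pm1)\ge\delta/4=1/(8\kappa)$ and $P_\pi(i,i)\ge3/4$. We also have $p'\ge1/(5\kappa)$ and $p\le2p'$.

Every agent receives the reward $r(s_t)$. At block states, let $r=v_0$. At a slow state, let

$$r(i)=v_0(i)-\frac k8\sum_{i'\text{ adjacent to }i}\big(v_0(i')-v_0(i)\big)\in[0,1].$$

The normalized Bellman equation is $\eta_*(v-r)=(P_\pi-I)v$. The function $v_u$ satisfies it at the slow states for every $u$. It also satisfies it at a state $i$ of block $j$ if we set

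$$\beta_i(u)=u_j\,\frac{\eta_*\psi_j(i)-p\,\partial^2\psi_j(i)}{p'\,\big(\partial v_0(i)+u_j\partial\psi_j(i)\big)}.$$

By (3), $\eta_*/p'\le10\kappa/H\le60/k^2$. With (4), this yields

$$|\beta_i|\le\frac{560|u_j|}{k}\le\frac12,\qquad\Big|\frac{\mathrm d\beta_i}{\mathrm du_j}\Big|\le\frac{1120}{k}.\tag{6}$$

The instances are therefore well defined, $V^\pi=Hv_u$, and Assumptions 1–4 hold.

**Step 3: Fisher information.** Consider a protocol whose cost is at most $B$ for every $u$. Clip its output to $[0,H]$. Stop it with output $0$ if it exceeds $n$ samples or $n$ bits. This does not increase its cost. By dominated convergence, its risk under any prior converges to that of the unstopped protocol as $n\to\infty$. It thus suffices to bound the stopped protocol uniformly in $n$.

Call a time *informative* if the chain moves from a block state to a neighbor. Let $\Omega$ consist of the state trajectory, all coins, and all actions except those of agents 1 and 2 at informative times.

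The law of $\Omega$ does not depend on $u$. Indeed, $P_b$ does not depend on $u$, and neither does the self-loop probability $1-Q_\delta(a^{(1)},a^{(2)})$ at a block state. Given $\Omega$, the remaining action pairs $(X_t,Y_t)$ are independent with laws $Q_{x_t}$. Here $x_t=\delta(1\pm\beta_{s_t}(u))$, with the sign of the move. The transcript $\Pi$ is then that of a deterministic two-party protocol on $(X,Y)$.

Agent 1's output is a function of $(\Omega,\Pi,X)$. Let $\mathcal I_j(u)$ be the Fisher information of this triple about $u_j$. With $h_t$ as in Lemma F.6, its score is

$$\mathbb E\Big[\sum_t\frac{\mathrm dx_t}{\mathrm du_j}\,h_t\ \Big|\ \Omega,\Pi,X\Big].$$

Each $x_t$ depends on only one coordinate of $u$, and $x_t\ge\delta/2$. Apply Lemma F.6 conditionally on $\Omega$, once for each $j$, and sum. By (6),

$$\sum_{j=1}^K\mathcal I_j(u)\le\frac{C\delta}{k^2}\,\mathrm{Ent}(\Pi|\Omega)\le\frac{CB}{\kappa k^2}.\tag{7}$$

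The last step uses that the transcripts are prefix-free given $\Omega$.

**Step 4: Estimation error.** Draw the $u_j$ independently with density $u_0^{-1}\cos^2(\pi u_j/(2u_0))$, whose Fisher information is $J_0=\pi^2/u_0^2$. For a smooth scalar model with this prior, the van Trees inequality states that every estimator has Bayes risk at least $1/(J_0+\mathbb E\,\mathcal I)$, where $\mathcal I$ is the Fisher information of the model (Gill and Levit, 1995). It applies here because, given $\Omega$, the model has fixed finite support and smooth probabilities.

In each block $j$, choose $k$ states $s$ with $\psi_j(s)\ge1/2$. For each of them, $(\widehat V(s)/H-v_0(s))/\psi_j(s)$ is an estimator of $u_j$. Apply the van Trees inequality with the other coordinates fixed, and then average. Jensen's inequality and (7) give

$$\frac1{Kk}\sum_{s\text{ chosen}}\mathbb E\big(\widehat V(s)/H-v_u(s)\big)^2\ \ge\ \frac1{4\big(J_0+CB/(K\kappa k^2)\big)}.$$

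Let $n\to\infty$. For an $\epsilon$-accurate protocol, the left side is at most $1/N$. If $d=S$ and only the average error is bounded, it is at most $10/N$ by (3). In both cases, $N\ge80J_0$ implies $B\ge cK\kappa k^2N$. By (3), $B\ge c\Lambda N$. ∎

## E Proof of Proposition 1

If $\kappa\le H$, run the algorithm with the smaller bound. If $\kappa>H$, then $\Lambda=dH$, and we run Algorithm 2. The condition on $\epsilon$ gives $\iota^4\le CN$. By Theorems 1 and 2 and Lemma F.1, the cost is

$$\mathcal O\big(M\rho_{\max}\ln(M\rho_{\max})\,\Lambda N\big).$$

Theorem 3 gives the matching lower bound. For tabular features, $\theta^*=V^\pi$. The last claim follows by applying the upper bounds and the last part of Theorem 3 at accuracy $\epsilon/S$. ∎

## F Supporting Lemmas

**Lemma F.1.** *Given any sample and any past, a synchronization can be performed with $\mathcal O(M\ln(M\rho_{\max}))$ expected bits.*

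*Proof.* For the reward bit, a shared coin picks an agent $m$ uniformly, and that agent broadcasts a $\mathrm{Bernoulli}(R_t^{(m)})$ bit.

For acceptance, draw a shared $E\sim\mathrm{Exp}(1)$ and accept if $\sum_m\ln\rho_t^{(m)}>\ln\rho_{\max}-E$. This has the required probability. Every local ratio is at most $\rho_{\max}$, since each other agent has an action with ratio at least $1$. Each agent clips its logarithm from below at $-E-M\ln\rho_{\max}-1$. If any clipping occurs, the clipped sum is at least $1$ below the threshold, so the decision is unchanged.

In pass $j=1,2,\dots$, the agents round these numbers to the nearest multiple of $2^{-j}/M$ and add them along a spanning tree. The root announces the decision if the sum is more than $2^{-j-1}$ from the threshold, and otherwise requests another pass. A request implies that no clipping occurred and that the true sum is within $2^{-j}$ of the threshold. This has probability at most $2^{1-j}$.

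Pass $j$ uses $\mathcal O(j+\ln(M\rho_{\max})+\ln(1+E))$ bits per tree edge. Both $E$ and the number of passes have bounded second moments, and the claim follows. ∎

In Lemmas F.2–F.5, $W\ge0$ and $\eta>0$ are arbitrary unless stated otherwise. For $e=(z,z')$, let $\alpha_e:=G(z,z)-G(z',z)$.

**Lemma F.2.** *The following hold.*

*(a) $0\le G(x,z)\le G(z,z)$, $\ \eta G\mathbf 1=\mathbf 1$, $\ \sum_{e\text{ from }z}W_e\alpha_e\le1$, and $\sum_eW_eq_e\le S$.*

*(b) $g(z)\,|\nabla_eG(\cdot,y)|\le2q_e\,g(y)$ for all $e,y$. In particular, $0\le\alpha_e\le2q_e$.*

*(c) If $r\in[0,1]^S$ and $v=\eta Gr$, then $G(x,z)|\nabla_ev|\le\alpha_e$ and $\sum_eG(x,z)W_e(\nabla_ev)^2\le1$.*

*(d) If $f=G(\cdot,y)$, then $\sum_eg(z)W_e(\nabla_e\sqrt f)^2+\eta\sum_zg(z)f(z)\le\ell\,g(y)$.*

*Proof.* (a) Consider the continuous-time chain with jump rates $W$, killed at rate $\eta$. Then $G(x,z)$ is its expected time in $z$ when started at $x$. Moreover, $G(x,z)/G(z,z)$ is its probability of reaching $z$. This gives the first claim. The others follow from $L\mathbf 1=\eta\mathbf 1$, from $(LG)(z,z)=1$, and from $\sum_eW_eq_e=\mathrm{tr}(U^{-1}(U-I))$.

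(b) Every function $f$ satisfies

$$2f(z)(Lf)(z)-L(f^2)(z)=\eta f(z)^2+\sum_{e\text{ from }z}W_e(\nabla_ef)^2.\tag{8}$$

Let $\mathcal L=\mathrm{diag}(g)L$. Multiply (8) by $g(z)$, sum, and use $g^\top L=\mathbf 1^\top$. This gives $2f^\top\mathcal Lf\ge f^\top Uf$.

Fix $e$ and put $\psi(y)=\nabla_eG(\cdot,y)/g(y)$, so that $\mathcal L^\top\psi=\nabla_e$. The matrix $\mathcal L^\top$ has nonpositive off-diagonal entries and row sums $1$. Hence a positive maximum of $\psi$ can occur only at $z$, and a negative minimum only at $z'$. By (a), $\psi(z)\ge0\ge\psi(z')$, so $\|\psi\|_\infty\le\nabla_e\psi$. By the Cauchy–Schwarz inequality,

$$\nabla_e\psi=\psi^\top\mathcal L\psi\ge\tfrac12\psi^\top U\psi\ge\frac{(\nabla_e\psi)^2}{2\nabla_e^\top U^{-1}\nabla_e}.$$

Thus $\|\psi\|_\infty\le2q_e/g(z)$. The case $y=z$ bounds $\alpha_e$.

(c) The value $v(x)$ is the expected reward at the state where the chain is killed. The chain started at $z'$ fails to reach $z$ with probability $\alpha_e/G(z,z)$. So $|\nabla_ev|\le\alpha_e/G(z,z)$, and the first claim follows from (a). For the second, multiply (8) with $f=v$ by $G(x,z)$ and sum:

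$$\sum_eG(x,z)W_e(\nabla_ev)^2=\eta\sum_zG(x,z)(2vr-v^2)(z)-v(x)^2\le1.$$

(d) Let $\Psi(t)=t\ln t-t$, with $\Psi(0)=0$. The inequality $\ln x\ge2(1-x^{-1/2})$ gives, for $t>0$ and $t'\ge0$,

$$(\sqrt t-\sqrt{t'})^2\le(t-t')\ln t-\Psi(t)+\Psi(t').$$

Since $Lf=\mathbf 1_y$, it follows that whenever $f(z)>0$,

$$\sum_{e\text{ from }z}W_e(\nabla_e\sqrt f)^2+\eta f(z)\le\mathbf 1_y(z)\ln f(y)-(L\Psi(f))(z).$$

If $f(z)=0$, then $z\ne y$ and $f$ vanishes at every out-neighbor of $z$, so both sides are zero. Multiply by $g(z)$ and sum. As $\sum_xf(x)=g(y)$, the right side becomes

$$g(y)\ln f(y)+g(y)-\sum_xf(x)\ln f(x)\le g(y)\Big(1+\ln\frac{Sf(y)}{g(y)}\Big)\le\ell\,g(y).\qquad∎$$

**Lemma F.3.** *If $\eta\exp(-1/\ell)\le\eta'\le\eta$, then $q_e(W,\eta')/q_e(W,\eta)\in[1/3,3]$. If the row sums of $W$ are at most $1$, then $q_e(W,S)\in[1/(3S),4/S]$.*

*Proof.* We have $\mathrm dg(y)/\mathrm d\eta=-\sum_zg(z)G(z,y)$, which lies in $[-\ell g(y)/\eta,0]$ by Lemma F.2(d). Passing from $\eta$ to $\eta'$ thus multiplies each $g(y)$ by a factor in $[1,3]$. The new matrix $U'$ satisfies $U\preceq U'\preceq3U$, which proves the first claim.

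At $\eta=S$ we have $\sum_zg(z)=1$, so $I\preceq U\preceq3I$. Also $g(y)\ge G(y,y)\ge1/(S+1)$, and $L^\top g=\mathbf 1$ gives $Sg(y)\le2$. The second claim follows from $\|\nabla_e\|^2=2$. ∎

**Interpolation.** Let $\mathcal N_e(t)$ be independent Poisson processes with rates $n_eW_e$. For $t\in[0,1]$, define

$$W_{t,e}=(1-t)W_e+\mathcal N_e(t)/n_e.$$

Then $W_0=W$, and $\widehat W:=W_1$ has the law in (1). A subscript $t$ marks quantities computed from $(W_t,\eta)$.

For fixed vectors $\mu$ and $h$, let

$$F_t=\mu^\top G_th,\qquad D_e=-(\mu^\top G_t)(z)\,\nabla_e(G_th).$$

Increasing $W_e$ by $x$ adds $x\mathbf 1_z\nabla_e^\top$ to $L$. By the Sherman–Morrison formula,

$$F_t\text{ jumps by }\frac{D_e}{n_e+\alpha_{t,e}}\text{ at rate }n_eW_e,\qquad\frac{\mathrm dF_t}{\mathrm dt}=-\sum_eW_eD_e\ \text{ between jumps}.\tag{9}$$

Let $\overline U_t=I+\sum_eg(z)W_{t,e}\nabla_e\nabla_e^\top$, with the original $g$. Define

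$$\tau=\inf\big\{t\in[0,1]:\ g_t(y)/g(y)\notin(\tfrac12,2)\text{ for some }y,\ \text{ or }\ \overline U_t\not\succeq U/4\big\},$$

with $\inf\emptyset=\infty$. For $t<\tau$,

$$U_t\succeq U/8,\qquad q_{t,e}\le16q_e,\qquad\alpha_{t,e}\le32q_e.\tag{10}$$

**Lemma F.4.** *There is a universal $c_0>0$ such that the following holds. If $n$ is $\lambda$-fine, then with probability at least $1-7S\exp(-c_0/(\ell\lambda))$, we have $\tau=\infty$ and, for all $e,z$,*

$$q_e/5\le q_e(\widehat W,\eta)\le16q_e,\qquad\sum_{e\text{ from }z}\widehat W_eq_e\ge T_z/2-1.$$

*Proof.* **The matrix $\overline U_t$.** For independent symmetric random matrices $X_e$ and $s>0$, Tropp (2012, Theorem 3.6) states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_eX_e\Big)\ge x\Big)\le\exp(-sx)\,\mathrm{tr}\exp\Big(\sum_e\ln\mathbb E\exp(sX_e)\Big).$$

Let $A_e=g(z)U^{-1/2}\nabla_e\nabla_e^\top U^{-1/2}/n_e$ and $X_e=\pm(\mathcal N_e(t)-tn_eW_e)A_e$, with a common sign. Then $\|A_e\|=\omega_e\le\lambda$ and $\sum_en_eW_eA_e\preceq I$. For $s=1/(8\lambda)$,

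$$\ln\mathbb E\exp(sX_e)=tn_eW_e\big(\exp(\pm sA_e)-I\mp sA_e\big)\preceq s^2\lambda\,n_eW_eA_e.$$

Take $x=1/4$. Except with probability $4S\exp(-1/(64\lambda))$, we obtain $\frac34U\preceq\overline U_t\preceq\frac54U$ at both $t=1/2$ and $t=1$.

On this event, $\overline U_t\succeq U/4$ for all $t$. Indeed, $W_t\ge W/2$ for $t\le1/2$, and $W_t\ge W_{1/2}-W/2$ for $t\ge1/2$.

**The vector $g_t$.** Fix $y$ and take $F_t=g_t(y)$. With $f=G_t(\cdot,y)$, we have $D_e=-g_t(z)\nabla_ef$. For $t<\tau$, Lemma F.2(b) and (10) give $|D_e|\le32q_eF_t$. We claim that

$$\sum_eW_e\omega_e|D_e|\le65\,\ell\lambda F_t.\tag{11}$$

Under (i), this is immediate. Under (ii), we use

$$\omega_e|\nabla_ef|\le\omega_e(\nabla_e\sqrt f)^2+2\omega_e\sqrt{f(z)}\,|\nabla_e\sqrt f|\le2\lambda(\nabla_e\sqrt f)^2+\omega_e^2f(z)/\lambda.$$

Since $g_t\le2g$, the left side of (11) is at most

$$4\lambda\,(\sqrt f)^\top U\sqrt f+\lambda\eta\sum_zg_t(z)f(z).$$

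Apply Lemma F.2(d) to $W_t$. The second term is at most $\lambda\ell F_t$. For the first, (10) gives

$$(\sqrt f)^\top U\sqrt f\le8(\sqrt f)^\top U_t\sqrt f\le8(1+\ell)F_t\le16\ell F_t.$$

This proves (11).

Put $x_e=D_e/(n_eF_t)$ and $y_e=\alpha_{t,e}/n_e\ge0$. Both have absolute value at most $32\omega_e$. Let $1\le|p|\le1/(64\lambda)$. By (9), Taylor's formula and (11), the drift of $F_t^p$ before $\tau$ is

$$F_t^p\sum_en_eW_e\Big[\Big(1+\frac{x_e}{1+y_e}\Big)^p-1-px_e\Big]\le Cp^2F_t^p\sum_en_eW_e|x_e|\omega_e\le C'p^2\ell\lambda F_t^p.$$

So $\exp(-C'p^2\ell\lambda t)(F_{t\wedge\tau}/F_0)^p$ is a nonnegative supermartingale. Apply the maximal inequality with both signs of $p$. The ratio $F_{t\wedge\tau}/F_0$ leaves $(1/2,2)$ with probability at most $2\cdot2^{-|p|}\exp(C'p^2\ell\lambda)$.

Choosing $|p|=c/(\ell\lambda)$ with small $c$ makes this at most $2\exp(-c_0/(\ell\lambda))$, for some $c_0\le\min\{c,1/64\}$. If this choice has $|p|<1$, the lemma is vacuous. A union bound over $y$, together with the first part, gives $\tau=\infty$ except with probability $6S\exp(-c_0/(\ell\lambda))$.

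Outside the same exceptional events, $g_1\ge g/2$ and $U_1\preceq2\overline U_1\preceq\frac52U$. Thus $q_{1,e}\ge q_e/5$. The upper bound is (10).

**The row sums.** Let $Z_z=\sum_{e\text{ from }z}\widehat W_eq_e=\sum_{e\text{ from }z}\mathcal N_e(1)\omega_e$. Since $\exp(-x)-1\le-x/2$ on $[0,1]$, we have $\mathbb E\exp(-Z_z/\lambda)\le\exp(-T_z/(2\lambda))$. Hence $\mathbb P(Z_z\le T_z/2-1)\le\exp(-1/\lambda)$. A union bound over $z$ completes the proof. ∎

**Lemma F.5.** *Suppose $\eta\le1$ and the row sums of $W$ are at most $1$. Let $n$ be $\lambda_0$-fine, and let $n_e\ge\min\{n'_e,\bar n\}$ for a $\lambda$-fine $n'$ and a number $\bar n>0$. For $r\in[0,1]^S$, put $v_t=\eta G_tr$. Then for every state $x$,*

$$\mathbb E\big(v_1(x)-v_0(x)\big)^2\le4\Delta+7S\exp\Big(-\frac{c_0}{\ell\lambda_0}\Big),\qquad\Delta:=1024\lambda+\frac{1+\ln(1/\eta)}{\eta\bar n}.$$

*Proof.* Take $F_t=v_t(x)$, so that $D_e=-G_t(x,z)\nabla_ev_t$. By Lemma F.2(c), $|D_e|\le\alpha_{t,e}$. By (9), the absolute drift of $F_t$ and the rate of its predictable quadratic variation are both at most

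$$\sum_e\frac{W_e|D_e|\alpha_{t,e}}{n_e}\le\underbrace{\sum_e\frac{W_e|D_e|\alpha_{t,e}}{n'_e}}_{\Gamma_t}+\underbrace{\frac1{\bar n}\sum_eW_e|D_e|\alpha_{t,e}}_{\Gamma'_t}.$$

Let $m_t=\min\{1/(1-t),1/\eta\}$. We have

$$\sum_eG_t(x,z)W_e(\nabla_ev_t)^2\le m_t,\qquad\sum_{e\text{ from }z}W_e\alpha_{t,e}\le m_t.\tag{12}$$

The bounds by $1/(1-t)$ follow from $(1-t)W\le W_t$ and Lemma F.2(a,c). The bounds by $1/\eta$ follow from the row sums of $W$ and $G_t$.

Let $t<\tau$ and $\omega'_e=q_e/n'_e$. If $n'$ satisfies (i), then (10) gives $\Gamma_t\le1024\lambda$. If it satisfies (ii), the Cauchy–Schwarz inequality and (12) give

$$\Gamma_t\le32\sqrt{m_t}\,\Big(\sum_eG_t(x,z)W_e(\omega'_e)^2\Big)^{1/2}\le\frac{32\lambda}{\sqrt{1-t}}.$$

Similarly, using $\alpha_{t,e}\le1/\eta$,

$$\Gamma'_t\le\frac{\sqrt{m_t}}{\bar n}\Big(\sum_eG_t(x,z)W_e\alpha_{t,e}^2\Big)^{1/2}\le\frac{m_t}{\eta\bar n}.$$

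Now $\int_0^1(1-t)^{-1/2}\,\mathrm dt=2$ and $\int_0^1m_t\,\mathrm dt=1+\ln(1/\eta)$. Therefore $\int_0^{\tau\wedge1}(\Gamma_t+\Gamma'_t)\,\mathrm dt\le\Delta$.

Splitting $F$ into its martingale and drift parts gives $\mathbb E(F_{\tau\wedge1}-F_0)^2\le2\Delta+2\Delta^2$. Because $F_t\in[0,1]$, this expectation is at most $4\Delta$. The event $\tau\le1$ adds at most its probability, which Lemma F.4 bounds. ∎

**Lemma F.6.** *Let $(X_t,Y_t)\sim Q_{x_t}$, $t=1,\dots,n$, be independent, with $Q_x$ as in (5). Let $\Pi$ be the transcript of a deterministic protocol between a party holding $X$ and a party holding $Y$. Let*

$$h_t=\frac{(-1)^{X_t+Y_t}}{Q_{x_t}(X_t,Y_t)}$$

*be the derivative of the log-likelihood with respect to $x_t$. There are numbers $I_t\ge0$ with $\sum_tI_t\le\mathrm{Ent}(\Pi)$ such that, for all real $b_1,\dots,b_n$,*

$$\mathbb E\Big(\mathbb E\Big[\sum_tb_th_t\,\Big|\,\Pi,X\Big]\Big)^2\le1536\sum_t\frac{b_t^2I_t}{x_t}.$$

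*Proof.* **Reduction to independent inputs.** Choose $p_t\ge p_t'>0$ with $p_t+p_t'=1/2$ and $p_tp_t'=x_t$. Then

$$Q_{x_t}=\tfrac12\,\mathrm{Ber}(p_t)\otimes\mathrm{Ber}(p_t')+\tfrac12\,\mathrm{Ber}(p_t')\otimes\mathrm{Ber}(p_t).$$

Let $D_t$ be the label of the mixture component. The protocol does not observe it. Put $\tilde X_t=X_t-\mathbb E[X_t|D]$, $\tilde Y_t=Y_t-\mathbb E[Y_t|D]$ and

$$\sigma_t=\mathrm{Var}(X_t|D)\,\mathrm{Var}(Y_t|D)=x_t(\tfrac12+x_t)\ge x_t/2.$$

We have $\mathbb P(X_t,Y_t|D)\,\tilde X_t\tilde Y_t=\sigma_t(-1)^{X_t+Y_t}$. Hence $h_t=\mathbb E[\tilde X_t\tilde Y_t/\sigma_t\,|\,X,Y]$. By Jensen's inequality, it suffices to bound $\mathbb E(\mathbb E[Z|\Pi,X,D])^2$ for $Z=\sum_tb_t\tilde X_t\tilde Y_t/\sigma_t$.

**Reduction to one sample.** The inputs that produce a given transcript form a rectangle. So $X$ and $Y$ are independent given $(\Pi,D)$. Define

$$\xi_t=\mathbb E[\tilde X_t|\Pi,D,X_{<t}],\qquad\zeta_t=\mathbb E[\tilde Y_t|\Pi,D,Y_{>t}],\qquad Z_t=(\tilde X_t-\xi_t)(\tilde Y_t-\zeta_t).$$

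By this conditional independence, the $Z_t$ are orthogonal to one another and to every function of $(\Pi,X,D)$. Moreover, $Z_t$ is orthogonal to $\tilde X_s\tilde Y_s$ for $s\ne t$. Given $(\Pi,D)$, the $X$ factor has mean zero when $s<t$, and the $Y$ factor has mean zero when $s>t$. Thus $\mathbb E[ZZ_t]=(b_t/\sigma_t)\mathbb EZ_t^2$. Since $\mathbb EZ^2=\sum_tb_t^2/\sigma_t$, Bessel's inequality gives

$$\mathbb E\big(\mathbb E[Z|\Pi,X,D]\big)^2\le\sum_t\frac{b_t^2}{\sigma_t^2}\big(\sigma_t-\mathbb EZ_t^2\big).\tag{13}$$

Let $O_t=(\Pi,D_{-t},X_{<t},Y_{>t})$, where $D_{-t}$ omits $D_t$. Given $(O_t,D_t)$, the variables $\tilde X_t,\tilde Y_t$ are independent with means $\xi_t,\zeta_t$. Expanding the product of their conditional variances gives

$$\sigma_t-\mathbb EZ_t^2\le\mathbb E\big[\xi_t^2\tilde Y_t^2+\tilde X_t^2\zeta_t^2\big].\tag{14}$$

**One sample.** Let $P_{ij}$ be the law of $O_t$ given $(X_t,Y_t)=(i,j)$. It does not depend on $D_t$. Write $\mathsf d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and let $\Delta_t$ be the largest value of $\mathsf d^2$ between two of these four laws.

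Fix $D_t$ and $Y_t=j$, and let $p=\mathbb P(X_t=1|D_t)$. Since $\xi_t=\mathbb E[\tilde X_t|O_t,D_t,Y_t]$, Bayes' rule gives

$$\mathbb E[\xi_t^2|D_t,Y_t=j]=\sum_o\frac{p^2(1-p)^2(P_{1j}-P_{0j})^2}{pP_{1j}+(1-p)P_{0j}}\le p(1-p)\sum_o\frac{(P_{1j}-P_{0j})^2}{P_{1j}+P_{0j}}\le2p(1-p)\Delta_t.$$

So $\mathbb E[\xi_t^2\tilde Y_t^2]\le2\sigma_t\Delta_t$, and the other term of (14) has the same bound. The right side of (13) is therefore at most $8\sum_tb_t^2\Delta_t/x_t$.

**Information.** Put $I_t=I(X_t,Y_t;O_t|D_t)$. By conditional independence,

$$I_t=\mathrm{Ent}(X_t,Y_t|D)-\mathrm{Ent}(X_t|\Pi,D,X_{<t})-\mathrm{Ent}(Y_t|\Pi,D,Y_{>t}).$$

The chain rule gives $\sum_tI_t=I(X,Y;\Pi|D)\le\mathrm{Ent}(\Pi)$. It remains to show that $\Delta_t\le192I_t$.

With probability at least $3/8$, the label $D_t$ selects the first component and $Y_t=0$. On this event, each value of $X_t$ has probability at least $1/4$. Let $\overline P=p_tP_{10}+(1-p_t)P_{00}$. Since KL divergence dominates $\mathsf d^2$,

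$$I_t\ge I(X_t;O_t|Y_t,D_t)\ge\tfrac3{32}\big(\mathsf d^2(P_{10},\overline P)+\mathsf d^2(P_{00},\overline P)\big)\ge\tfrac3{64}\,\mathsf d^2(P_{00},P_{10}).$$

The same bound holds for $\mathsf d^2(P_{00},P_{01})$.

By the rectangle property and the independence given $D_{-t}$, we can write $P_{ij}(o)=f(o,i)f'(o,j)$. Hence $P_{00}P_{11}=P_{01}P_{10}$ pointwise, and $\mathsf d(P_{00},P_{11})=\mathsf d(P_{01},P_{10})$. By the triangle inequality, any two of the four laws are within distance $3\sqrt{64I_t/3}$. Thus $\Delta_t\le192I_t$. ∎
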